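\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=(\roman*)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ve}{\varepsilon}
\newcommand{\les}{\leqslant}
\newcommand{\ges}{\geqslant}
\newcommand{\rect}{\mathfrak{r}}
\newcommand{\inst}{\mathfrak{I}_{\rect}}
\newcommand{\param}{\mathsf{P}}
\newcommand{\pck}{\mathsf{Pck}}
\newcommand{\avg}{\mathsf{Avg}}
\newcommand{\dig}{\mathsf{Dig}}
\newcommand{\sol}{\mathsf{Sol}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
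\newcommand{\sU}{\mathsf{U}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sg}{\mathsf{g}}
\newcommand{\sdr}{\mathsf{b}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\wt}[1]{\langle #1\rangle}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\title{Beyond the Monte Carlo Rate for Feynman--Kac and Semilinear Heat Equations Using Neural Network Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The general proofs that ReLU networks approximate parabolic equations without the curse of dimensionality give each Monte Carlo sample its own subnetwork, and so spend at least $\ve^{-2}$ parameters on accuracy $\ve$. We lower this exponent from $2$ to $1$. Consider the heat equation in dimension $d$ with a bounded drift, a potential, and a smooth nonlinearity. Suppose that its data are bounded-depth networks of polynomial size, or averages of such networks. We show that a bounded solution is approximated uniformly on $[0,T]\times[0,1]^d$ by a fully connected ReLU network with $\ve^{-1}\operatorname{poly}(d,\log(1/\ve))$ parameters, all in $[-2,2]$. No smaller exponent is possible for this class. The proof writes the solution, on any time horizon, as the mean of a random polynomial in the data. It then evaluates a sum of $N$ such polynomials with about $\sqrt N$ parameters, by working in a product of finite fields.
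\end{abstract}

\tableofcontents

\section{Introduction and Motivation}

Rafi, Padgett, and Nakarmi \cite{rpn} add polynomials, exponentials, sines, cosines, and a trapezoidal rule to the calculus of neural networks. From these they assemble a network for the exponential of an integral. Their motivation is the Feynman--Kac formula
\begin{align}\label{eq:fk}
u(t,x)=\E\Bigl[\exp\Bigl(\int_0^t V(x+B_s)\,ds\Bigr)\,g(x+B_t)\Bigr],
\end{align}
where $B$ is a Brownian motion in $\R^d$. To obtain a network for $u$, one must also take the expectation. This paper determines how the cost of that step depends on the accuracy.

The established method is to draw samples and add up one network per sample. It gives parameter counts polynomial in $d$ and $1/\ve$ for Black--Scholes equations \cite{ghjw}, for Kolmogorov equations with drift \cite{jsw}, and for heat equations in the uniform norm \cite{gonon}. With multilevel Picard sampling it covers semilinear equations \cite{hjkn,ajkkp,ajkp}, recently also for residual networks \cite{ms}. Each of these constructions contains at least of the order of $\ve^{-2}$ samples, so the resulting exponent of $1/\ve$ is at least $2$. Better exponents are known when the solution has a special tensor structure \cite{egjs}. We know of no earlier bound with exponent below $2$ and polynomial dependence on $d$ for \eqref{eq:fk} with general bounded-depth networks $g$ and $V$.

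We treat the equation
\begin{align}\label{eq:pde}
\partial_tu=\tfrac12\Delta u+b(t,x)\cdot\nabla u+f(u,V(t,x)),\qquad u(0,\cdot)=g,
\end{align}
of which \eqref{eq:fk} is the case $b=0$, $f(u,V)=uV$. Our contributions are the following.
\begin{enumerate}[label=\arabic*.]
\item We construct a network $\sol^\ve$ that approximates the solution of \eqref{eq:pde} uniformly in space and time, with
\[
\param(\sol^\ve)\les \bigl(s\log(1/\ve)\bigr)^C\,\ve^{-1}.
\]
Here $s>d$ is the size of the data, $C$ does not depend on $d$, and $\param$ is the parameter count of \cite{rpn}, which includes zero weights (Theorem \ref{thm:main}).
\item We prove that the exponent $1$ is optimal for our class of data. Networks of polylogarithmic depth, or with weights of polylogarithmic bit length, cannot improve on the exponent $2$ (Theorem \ref{thm:lower}).
\item We give a replacement for the neural network sum. It adds $N$ arbitrary small polynomial formulas with about $\sqrt N$ parameters, and thereby halves the exponent of every finite-variance estimator given by such formulas (Theorems \ref{thm:pck} and \ref{thm:avg}).
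\item We give such an estimator for \eqref{eq:pde}. Its variance is bounded independently of the dimension, with no smallness condition on the horizon or the nonlinearity (Lemma \ref{lem:poly}).
\end{enumerate}

Several of our tools come from earlier work. Very deep networks can look up one of $N$ stored numbers with about $\sqrt N$ parameters \cite{bmm,yarotsky18,vys}. Our task is different, since all $N$ terms must be evaluated and each is a nonlinear function of the input. We do this by Chinese remaindering, a device also used for parallel arithmetic in homomorphic encryption \cite{sv}. We combine it with Valiant's passage from formulas to graphs \cite{valiant}, Telgarsky's sawtooth \cite{telgarsky}, the circuits of \cite{bch}, and a median of shifted grids as in \cite{lsyz}. The resulting quadratic gain resembles that of quantum mean estimation \cite{montanaro}. The lower bound follows the VC-dimension method of \cite{yarotsky17}.

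Branching representations of semilinear equations go back to McKean \cite{mckean}. The version with gradient weights in \cite{hottw} requires a short horizon or a small nonlinearity, while the voting models of \cite{efp,ahr} treat polynomial nonlinearities on any horizon. Our estimator uses gradient weights as in \cite{hottw}, and applies the Poisson product estimator of \cite{wagner,bprf} to each Fourier mode of $f$.

Our hypotheses are stronger in some respects than those of \cite{jsw,hjkn,ajkkp}. We require data of bounded depth, a smooth $f$, and bounds on the data and the solution that do not depend on $d$. The theorem concerns expressivity and does not give a faster algorithm, since its weights necessarily have many digits.

Section \ref{sec:build} introduces the objects in order and states their properties. All proofs are in Appendix \ref{app}.

\section{Building up towards $\sol^\ve$}\label{sec:build}

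Throughout, $\log$ has base $2$, $|\cdot|$ is the Euclidean norm, and $\rect(y)=\max\{y,0\}$. Constants in $O(\cdot)$ are absolute unless we say otherwise. The letter $C$ denotes constants that may change from line to line.

\subsection{Networks and Their Cost}

As in \cite{rpn}, a network $\nu$ is a list of affine maps $\R^{l_0}\to\R^{l_1}\to\cdots\to\R^{l_D}$. Its depth is $D$, and its parameter count is $\param(\nu)=\sum_{i=1}^Dl_i(l_{i-1}+1)$. Its instantiation $\inst(\nu)$ is the composition of these maps, with $\rect$ applied to every coordinate between consecutive ones. It will be convenient to describe networks by the maps they compute.

\begin{definition}[Cost]
A \emph{step} is an affine map with all coefficients in $[-2,2]$, followed by $\rect$ on some, possibly none, of the coordinates. A map has \emph{cost} at most $K$ if it is a composition of steps $\R^{w_0}\to\cdots\to\R^{w_D}$ with $\sum_{i=0}^D w_i^2\les K$.
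\end{definition}

\begin{lemma}\label{lem:cost}
The following hold.
\begin{enumerate}
\item A map of cost at most $K$ equals $\inst(\nu)$ for a network $\nu$ with $\param(\nu)\les9K$ and all weights and biases in $[-2,2]$.
\item Costs add under composition. Carrying $k$ further coordinates along unchanged multiplies the cost by at most $(k+1)^2$.
\item For $H\in\N$, an affine map $\R^w\to\R^{w'}$ with coefficients bounded by $2^H$ has cost $O(H(w+w')^2)$.
\item For odd $R$, the median of $R$ numbers has cost $O(R^4)$.
\end{enumerate}
\end{lemma}

\subsection{Polynomial Formulas and the $\pck$ Network}

\begin{definition}[Formulas]
A \emph{formula} in $\xi=(\xi_1,\dots,\xi_n)$ is a finite binary tree whose inner nodes are labelled $+$ or $\times$ and whose leaves are variables or complex constants. A variable has size $1$, and a constant $c$ has size $1+\log\max\{1,|c|\}$. The \emph{size} of a formula is the sum of the sizes of its leaves.
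\end{definition}

\begin{theorem}[The packed sum]\label{thm:pck}
Let $n,m,N\in\N$ with $n\les m$, let $\eta\in(0,\frac12]$, and let $F_1,\dots,F_N$ be formulas in $n$ variables of size at most $m$. There is a map $\pck:\R^n\to\R$ of cost $O\bigl(m^5\sqrt N\log(N/\eta)\bigr)$ such that
\[
\Bigl|\pck(\xi)-\sum_{i=1}^N\re F_i(\xi)\Bigr|\les\eta\qquad\text{for all }\xi\in\{0,1\}^n.
\]
\end{theorem}

The idea is that a polynomial can be evaluated in any commutative ring. One evaluation over $\Z$ performs $\sqrt N$ different evaluations at once, one modulo each of $\sqrt N$ primes. We add $\sqrt N$ such packed values and decode only their sum. If the primes are nearly equal, decoding amounts to taking a single fractional part.

\subsection{The $\avg$ and $\dig$ Networks}

\begin{theorem}[Expectations]\label{thm:avg}
Let $n,m\in\N$ with $n\les m$, let $\sigma\ges1$, and let $\ve\in(0,\frac12]$. Let $Y$ be a random formula in $n$ variables such that $\E[\size(Y)^{12}]\les m^{12}$ and $\E|Y(\xi)|^2\les\sigma^2$ for all $\xi\in\{0,1\}^n$. There is a map $\avg:\R^n\to\R$ of cost
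\[
O\Bigl(m^8\,\frac\sigma\ve\,\log\frac\sigma\ve\Bigr)
\]
such that $|\avg(\xi)-\re\E Y(\xi)|\les\ve$ for all $\xi\in\{0,1\}^n$.
\end{theorem}

To pass from bits to real inputs, let $n=(d+1)\ell$. Read $\xi\in\{0,1\}^n$ as a point of $[0,1)^{d+1}$ with $\ell$ binary digits per coordinate. We say that $\xi$ \emph{represents} $y\in[0,1]^{d+1}$ if this point differs from $y$ by at most $2^{1-\ell}$ in every coordinate.

\begin{lemma}\label{lem:dig}
Let $F:[0,1]^{d+1}\to\R$. Let $\Psi:\R^n\to\R$ have cost at most $K$, and suppose that $|\Psi(\xi)-F(y)|\les\ve$ whenever $\xi$ represents $y$. Then there is a map $\dig(\Psi)$ of cost $O(n^3K)$ that is within $\ve$ of $F$ on all of $[0,1]^{d+1}$.
\end{lemma}

\subsection{The Data}

Fix a horizon $T>0$. Our data are built in a bounded number of rounds from operations of the kind studied in \cite{rpn}.

\begin{definition}[Expressions and their averages]\label{def:data}
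An \emph{expression} of depth $L$ and size $s$ is a composition of at most $L$ layers in which all dimensions are at most $s$. A layer is an affine map with coefficients bounded by $2^s$, followed by a map each of whose coordinates is one of
\[
\max\{y_{i_1},\dots,y_{i_q}\},\qquad y_{i_1}\cdots y_{i_q},\qquad \cos y_i,\qquad e^{-|y_i|},\qquad \frac1{1+|y_i|},
\]
where $1\les q\les s$ and indices may repeat.

We write $\cA_d(L,s,M)$ for the set of scalar or vector functions $(t,x)\mapsto\E\varphi(t,x)$ on $[0,T]\times\R^d$, where $\varphi$ is a random expression of depth $L$ and size $s$ with $|\varphi|\les M$ on $[0,T]\times\R^d$.
\end{definition}

Note that $s\ges d+1$. Taking $\varphi$ deterministic, the class contains the ReLU networks of depth $L$ and width less than $s$ whose weights are bounded by $2^s$ and whose values are bounded by $M$. Truncated basket and maximum payoffs, Gaussians, and the function $1/(2+0.4|x|^2)$ are expressions of bounded depth and size $O(d)$.

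\begin{lemma}\label{lem:leaf}
There is a constant $C$, depending only on $L$ and $T$, with the following property. Let $s>d$, $\eta\in(0,\frac12]$, and $B=s\log(1/\eta)$. There is an integer $\ell\les B^C$ such that, for every scalar expression $\varphi$ on $\R^{1+d}$ of depth $L$ and size $s$, and all $r\in[0,1]$, $|z|\les1/\eta$, and $\iota\in\{0,1\}$, some formula $F$ in $(d+1)\ell$ variables satisfies:
\begin{enumerate}
\item $F$ has real constants and size at most $B^C$;
\item $\bigl|F(\xi)-t^{\iota/2}\varphi(rt,x+\sqrt t\,z)\bigr|\les\eta$ whenever $\xi$ represents $(t/T,x)$.
\end{enumerate}
The formula can be chosen to depend measurably on $(\varphi,r,z)$.
\end{lemma}

\subsection{A Polynomial Feynman--Kac Formula}\label{sec:poly}

Here we work on the unit horizon, to which \eqref{eq:pde} will later be rescaled. Fix $A\ges1$, $k\in\N$, and a real function $f_*\in C_c^\infty(\R^{k+2})$. Let $E=(0,1]\times\R^d$. In this subsection, \emph{data} are Borel maps $g:\R^d\to\R$, $b:E\to\R^d$, and $V:E\to\R^{k+1}$, each bounded in norm by $A$.

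Given $(r,z)\in E$, take three independent random variables: a standard Gaussian vector $Z$ in $\R^d$, a variable $\Theta$ with density $\pi^{-1}(\theta(1-\theta))^{-1/2}$ on $(0,1)$, and a Bernoulli variable $\chi$ with mean $\sqrt r$. Put
\[
z^\circ=z+\sqrt r\,Z,\qquad r'=r\Theta,\qquad z'=z+\sqrt{r-r'}\,Z.
\]
For bounded Borel $W:E\to\R$, define
\begin{align}
\cU W(r,z)&=\E\bigl[g(z^\circ)+\pi\sqrt{1-\Theta}\,\chi\,W(r',z')\bigr],\nonumber\\
\cG W(r,z)&=\E\bigl[(b(r,z)\cdot Z)\bigl(g(z^\circ)+\pi\chi\,W(r',z')\bigr)\bigr],\label{eq:ops}\\
\cT W(r,z)&=\cG W(r,z)+\sqrt r\,f_*\bigl(\cU W(r,z),V(r,z)\bigr).\nonumber
\end{align}
The equation $W=\cT W$ is a form of Duhamel's formula, in which $\cU W$ is the solution and $W/\sqrt r$ is the source term. Write $\wt z=1+|z|/\sqrt d$.

\begin{lemma}\label{lem:stab}
Let $W$ be a bounded fixed point of $\cT$. Let $\hat g,\hat b,\hat V$ be data that differ from $g,b,V$ by at most $\eta\wt z$ at each point, and let $\hat\cU,\hat\cG,\hat\cT$ be their operators. Put $\hat W_0=0$ and $\hat W_{j+1}=\hat\cT\hat W_j$. Then
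\[
\bigl|\cU W(1,0)-\hat\cU\hat W_j(1,0)\bigr|\les C(\eta+2^{-j}),
\]
where $C$ depends only on $A$ and $f_*$.
\end{lemma}

We next replace the operators by random formulas. Write $f_*(y)=\int\psi(\lambda)e^{\ii\lambda\cdot y}\,d\lambda$, where $\psi$ is a Schwartz function.

\begin{definition}[The random polynomials $\sU_j$]\label{def:poly}
Suppose that for each $(r,z)$ we are given, measurably, a random formula $\sg(z)$ and random vectors of formulas $\sdr(r,z)$ and $\sV(r,z)$, of lengths $d$ and $k+1$. Let $\varrho\ges1$. Draw $\lambda$ with density $|\psi|/\|\psi\|_1$, and then draw a Poisson variable $N_\lambda$ with mean $K_\lambda=\varrho(1+|\lambda|^2)$. Put $\sW_0=0$ and
\begin{align*}
\sU_j(r,z)&=\sg(z^\circ)+\pi\sqrt{1-\Theta}\,\chi\,\sW_j(r',z'),\\
\sG_j(r,z)&=(\sdr(r,z)\cdot Z)\bigl(\sg(z^\circ)+\pi\chi\,\sW_j(r',z')\bigr),\\
\sF_j(r,z)&=\|\psi\|_1\frac{\psi(\lambda)}{|\psi(\lambda)|}\prod_{i=1}^{N_\lambda}\Bigl(1+\frac{\ii\lambda}{K_\lambda}\cdot\bigl(\sU_j^{(i)}(r,z),\sV^{(i)}(r,z)\bigr)\Bigr),\\
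\sW_{j+1}(r,z)&=\sG_j(r,z)+\sqrt r\,\sF_j(r,z).
\end{align*}
Every random formula on the right is sampled afresh and independently, given its arguments. Terms with $\chi=0$ are left out of the formula. If $f_*=0$, we take $\sF_j=0$.
\end{definition}

The number of factors in $\sF_j$ grows with $\varrho$. Once $\varrho$ exceeds the second moment of the inputs, the second moment of the product is at most $e$. This is what removes the restriction to short horizons.

\begin{lemma}\label{lem:poly}
There are $\varrho$ and $C$, depending only on $A$ and $f_*$, with the following property. Suppose that each formula in $\sg,\sdr,\sV$ has size at most $\mu$. Suppose also that, at a given $\xi$, the values of $\sg,\sdr,\sV$ are real and bounded in norm by $A$. Let $\hat g,\hat b,\hat V$ be their means at $\xi$, and define $\hat W_j$ as in Lemma \ref{lem:stab}. Then, for all $j$ and $(r,z)$:
\begin{enumerate}
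\item $\E[\sU_j(r,z)(\xi)]=\hat\cU\hat W_j(r,z)$;
\item $\E|\sU_j(r,z)(\xi)|^2\les C$;
\item $\E[\size(\sU_j(r,z))^{12}]\les(Cd\mu)^{12}$.
\end{enumerate}
\end{lemma}

\subsection{The $\sol^\ve$ Network and Its Optimality}

Let $P_t\phi(x)=\E\phi(x+\sqrt t\,Z)$. By a \emph{solution} of \eqref{eq:pde} we mean a mild solution. That is, $u$ is continuous on $[0,T]\times\R^d$ and continuously differentiable in $x$ for $t>0$, both $u$ and $\sqrt t\,\nabla u$ are bounded, and
\begin{align}\label{eq:mild}
u(t,\cdot)=P_tg+\int_0^tP_{t-\tau}\bigl[b\cdot\nabla u+f(u,V)\bigr](\tau,\cdot)\,d\tau .
\end{align}

\begin{theorem}\label{thm:main}
Let $T,M>0$, let $L,k\in\N$, and let $f\in C^\infty(\R^{1+k})$. There is a constant $C$, depending only on these, with the following property. Let $d,s\in\N$ with $s>d$, and let $g,b,V\in\cA_d(L,s,M)$ take values in $\R$, $\R^d$, $\R^k$, with $g$ independent of $t$. Let $u$ be a solution of \eqref{eq:pde} with $|u|\les M$. Then for every $\ve\in(0,\frac12]$ there is a network $\sol^\ve$ such that:
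\begin{enumerate}
\item $|u(t,x)-\inst(\sol^\ve)(t,x)|\les\ve$ for all $(t,x)\in[0,T]\times[0,1]^d$;
\item $\param(\sol^\ve)\les\bigl(s\log(1/\ve)\bigr)^C\,\ve^{-1}$;
\item all weights and biases of $\sol^\ve$ lie in $[-2,2]$.
\end{enumerate}
\end{theorem}

\begin{remark}
A dimension-free bound on $u$ is automatic in the standard examples. For \eqref{eq:fk} with $|g|,|V|\les M_0$, we have $|u|\les M_0e^{M_0T}$. For the Allen--Cahn equation, where $f=u-u^3$ and $b=0$, the bound $|g|\les1$ gives $|u|\les1$. For $f=\sin u$ and $b=0$, we have $|u|\les\sup|g|+T$.
\end{remark}

\begin{theorem}\label{thm:lower}
For each $T>0$ there is $c>0$ such that, for every $\ve\in(0,c)$, the following holds in some dimension $d\les4\log^2(1/\ve)$. Let $\mathcal N$ be a set of networks with at most $P$ parameters and depth at most $D$. Suppose that for every initial value $g\in\cA_d(1,d+1,1)$, some member of $\mathcal N$ approximates $(t,x)\mapsto P_tg(x)$ within $\ve$ on $[0,T]\times[0,1]^d$. Then:
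\begin{enumerate}
\item $P\ges c\,\ve^{-1}$;
\item $PD\log P\ges c\,\ve^{-2}$;
\item if all weights and biases lie in a fixed set of $2^\beta$ numbers, with $\beta\ges1$, then $P\beta\ges c\,\ve^{-2}$.
\end{enumerate}
\end{theorem}

In particular, the bound in Theorem \ref{thm:main} cannot be replaced by $s^C\ve^{-\alpha}$ for any $\alpha<1$, even when $b=0$ and $f=0$.

\section{Future Work}

Three questions remain open.
\begin{enumerate}[label=\arabic*.]
\item Our proof uses finitely many derivatives of $f$, but it does not cover merely Lipschitz nonlinearities. Is the exponent still $1$ for these?
\item Bounded depth of the data is used only in Lemma \ref{lem:leaf}. Data of arbitrary depth would call for a version of Theorem \ref{thm:pck} for circuits in place of formulas.
\item The initial values in the proof of Theorem \ref{thm:lower} are averages of many expressions. We do not know whether the exponent $1$ remains optimal when each datum is a single small expression.
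\end{enumerate}

\appendix
\section{Proofs}\label{app}

\subsection{Networks and Their Cost}

\begin{proof}[Proof of Lemma \ref{lem:cost}]
Give each step a hidden layer of $2w_i$ neurons, holding the positive and negative parts of its affine output. The next layer reads each coordinate as the difference of the two parts, or as the positive part alone if the step applies $\rect$ there. A last affine layer reads off the result. All weights lie in $[-2,2]$, and
\[
\param\les\sum_{i=1}^D2w_i(2w_{i-1}+1)+w_D(2w_D+1)\les6\sum_{i=1}^Dw_iw_{i-1}+3w_D^2\les9K.
\]
This proves Item (i). Item (ii) follows from $w+k\les(k+1)w$. For Item (iii), apply the affine map divided by $2^H$ and then double $H$ times. For Item (iv), sort with $O(R^2)$ comparisons. Each has cost $O(R^2)$, because $\max\{a,b\}=b+\rect(a-b)$ and $\min\{a,b\}=a-\rect(a-b)$.
\end{proof}

\subsection{The $\pck$ Network}

\begin{proof}[Proof of Theorem \ref{thm:pck}]
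By adding zero formulas, we may assume that $N=S^2$. Index the formulas as $F_{ij}$ with $1\les i,j\les S$.

\medskip\noindent\textbf{Step 1: A common shape.}
To a formula $F$ we attach an acyclic multigraph with a source and a sink. A leaf is a single edge carrying its label, a product joins two graphs in series, and a sum joins them in parallel. By induction, $F$ is the sum, over all paths from source to sink, of the product of the labels.

The graph has at most $m$ edges and $m+1$ vertices. Pad it to $m+1$ vertices, number the source $1$ and the sink $2$, and add a loop of label $1$ at the sink. Then $F$ is the $(1,2)$ entry of the $m$-th power of the weighted adjacency matrix. Replace each complex coefficient $a+\ii b$ by the block $\left(\begin{smallmatrix}a&-b\\b&a\end{smallmatrix}\right)$. With $w=2m+2$, this gives
\[
\re F_{ij}(\xi)=e_1^{\top}A_{ij}(\xi)^me_3,\qquad A_{ij}(\xi)=A_{ij0}+\sum_{l=1}^n\xi_lA_{ijl},
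\]
where the $A_{ijl}$ are real $w\times w$ matrices with entries bounded by $4^m$.

\medskip\noindent\textbf{Step 2: Rounding.}
Put
\[
\Gamma=2w(n+1)4^m,\qquad h=\lceil\log(2Nm\Gamma^m/\eta)\rceil,\qquad H=(2^h\Gamma)^m.
\]
Since $n\les m$, we have $\log H=O(m^3\log(N/\eta))$. Round the entries of $2^hA_{ijl}$ to the nearest integers to obtain $B_{ijl}$, and form $B_{ij}(\xi)$ in the same way as $A_{ij}(\xi)$.

Let $\xi\in\{0,1\}^n$. In the maximum row sum norm, both $A_{ij}(\xi)$ and $2^{-h}B_{ij}(\xi)$ have norm at most $\Gamma$, and their difference has norm at most $2^{-h}\Gamma$. Hence the integers $G_{ij}=e_1^\top B_{ij}(\xi)^me_3$ satisfy
\begin{align}\label{eq:round}
|G_{ij}|\les H,\qquad \bigl|2^{-hm}G_{ij}-\re F_{ij}(\xi)\bigr|\les m\Gamma^m2^{-h}\les\frac\eta{2N}.
\end{align}

\medskip\noindent\textbf{Step 3: Nearly equal primes.}
Let $J=\lceil2NH/\eta\rceil$. By Chebyshev's estimates, there is an absolute $c\in(0,1]$ such that $[X,2X]$ contains at least $c\sqrt X$ primes for all $X\ges2$. Take $X=(SJ/c)^2$ and cut $[X,2X]$ into $J$ equal intervals. One of them contains $S$ distinct primes $p_1,\dots,p_S$. Its left endpoint $p$ satisfies
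\[
p\les p_i\les(1+1/J)p,\qquad p\ges4NH,\qquad\log p=O(m^3\log(N/\eta)).
\]

\medskip\noindent\textbf{Step 4: Packing.}
Let $Q=p_1\cdots p_S$. By the Chinese remainder theorem, there are matrices $C_{jl}$ with entries in $\{0,\dots,Q-1\}$ such that $C_{jl}\equiv B_{ijl}\pmod{p_i}$ for every $i$. Put
\[
C_j(\xi)=C_{j0}+\sum_{l=1}^n\xi_lC_{jl},\qquad G=\sum_{j=1}^Se_1^\top C_j(\xi)^me_3,\qquad\omega=\sum_{i=1}^S\frac1{p_i}\les1.
\]
Then $G\equiv\sum_jG_{ij}\pmod{p_i}$ for every $i$. Dividing by $p_i$ and summing over $i$, we find that
\[
\omega G-y\in\Z,\qquad\text{where }y=\sum_{i,j}\frac{G_{ij}}{p_i}.
\]
Since $|y|\les NH/p\les\frac14$, it follows that
\begin{align}\label{eq:frac}
y=\dist(\omega G+\tfrac14,\Z)-\tfrac14 .
\end{align}
Moreover, $|py-\sum_{i,j}G_{ij}|\les NH/J\les\eta/2$. Together with \eqref{eq:round}, this shows that $2^{-hm}py$ is within $\eta$ of $\sum_{i,j}\re F_{ij}(\xi)$. It remains to compute this number.

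\medskip\noindent\textbf{Step 5: The network.}
Let $\Omega=w(n+1)Q$. The matrix $C_j(\xi)/\Omega$ has nonnegative entries and row sums at most $1$, so it preserves $[0,1]^w$. For $v\in[0,1]^w$ and $\xi_l\in\{0,1\}$, we have $\xi_lv_q=\rect(v_q+\xi_l-1)$. Thus one step forms all the products $\xi_lv_q$, and a second step forms $C_j(\xi)v/\Omega$.

For $j=1,\dots,S$ in turn, set $v=e_3$, multiply $m$ times, and add $v_1$ to an accumulator. This takes $O(Sm)$ steps on $O(m^2)$ coordinates, and so has cost $O(m^5S)$. The accumulator then holds $G/\Omega^m\in[0,S]$. Discard all other coordinates.

Let $\kappa=\lceil\log(2S\Omega^m)\rceil$, so that $\kappa=O(m^4S\log(N/\eta))$. One step produces
\[
x_0=2^{-\kappa}(\omega G+\tfrac14)\in[0,1].
\]
The tent map $\Lambda(x)=2x-2\rect(2x-1)$ takes two steps and equals $2\dist(x,\Z)$ on $[0,1]$. By induction, its $(q+1)$-fold iterate equals $2\dist(2^qx,\Z)$ there. By \eqref{eq:frac}, applying $\Lambda$ to $x_0$ a total of $\kappa+1$ times gives $2y+\frac12$, at cost $O(\kappa)$. A final affine map, of cost $O(\log p)$ by Lemma \ref{lem:cost}, gives $2^{-hm}py$. Adding the costs proves the theorem.
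\end{proof}

\subsection{The $\avg$ and $\dig$ Networks}

\begin{proof}[Proof of Theorem \ref{thm:avg}]
Let $N=\lceil32\sigma^2/\ve^2\rceil$ and $R=2n+5$. Draw $R$ groups of $N$ copies of $Y$, all independent. Fix $\xi$. By Chebyshev's inequality, a group mean misses $\E Y(\xi)$ by more than $\ve/2$ with probability at most $\frac18$. At least half of the groups miss with probability at most $2^R8^{-R/2}=2^{-R/2}$. By a union bound, with probability greater than $\frac34$, at every $\xi\in\{0,1\}^n$ more than half of the group means are within $\ve/2$ of $\E Y(\xi)$.

Divide each group into classes. Class $0$ contains the formulas of size at most $m$, and class $j\ges1$ contains those with size in $(2^{j-1}m,2^jm]$. By Markov's inequality, the number $N_j$ of formulas in class $j$ satisfies
\[
\E\sqrt{N_j}\les\sqrt{\E N_j}\les2^{-6(j-1)}\sqrt N.
\]
Apply Theorem \ref{thm:pck} to each nonempty class $j$, with accuracy $2^{-j-1}$. The resulting cost bound for one group has expectation
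\[
O\Bigl(\sum_{j\ges0}(2^jm)^5\,2^{-6j}\sqrt N\,(j+\log N)\Bigr)=O(m^5\sqrt N\log N).
\]

Run these maps one after another, for all groups. Carry along $\xi$, one accumulator, and the finished group means, which makes $O(m)$ further coordinates. By Lemma \ref{lem:cost}, the total cost bound has expectation $O(m^8\sqrt N\log N)$. It is at most twice its expectation with probability at least $\frac12$. Fix an outcome for which this event and the event of the first paragraph both occur.

The real part of each group mean is computed with error at most $N^{-1}\sum_j2^{-j-1}\les\ve/2$. The median of the $R$ results is therefore within $\ve$ of $\re\E Y(\xi)$. Taking this median costs a further $O(m^4)$, which proves the theorem.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dig}]
Let $R=2d+3$ and $\gamma=2^{-\ell}/R$. Call $a\in[0,1)$ \emph{bad} if it lies in $(q2^{-\ell}-\gamma,\,q2^{-\ell})$ for some $q\in\N$. If $a$ is not bad, its first $\ell$ binary digits $\beta_1,\dots,\beta_\ell$ are given by $a_0=a$ and
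\[
\beta_i=\rect\Bigl(\frac{a_{i-1}-2^{-i}}\gamma+1\Bigr)-\rect\Bigl(\frac{a_{i-1}-2^{-i}}\gamma\Bigr),\qquad a_i=a_{i-1}-2^{-i}\beta_i .
\]
Applying this recursion to $d+1$ numbers has cost $O(n^4)$, by Lemma \ref{lem:cost}.

For $y\in[0,1]^{d+1}$ and $0\les j<R$, let $y^{(j)}$ have coordinates $\rect(y_i-(j+\frac12)\gamma)\in[0,1)$. Zero is not bad, and two different shifts differ by an amount between $\gamma$ and $2^{-\ell}-\gamma$. Hence each coordinate is bad for at most one $j$. For at least $d+2$ values of $j$, the recursion therefore returns the true digits of $y^{(j)}$, and these digits represent $y$.

For each $j$ in turn, extract the digits and apply $\Psi$, carrying along $y$ and the earlier results. More than half of the results are within $\ve$ of $F(y)$, so their median is too. The cost is $O(R(n^4+n^2K))$, which is $O(n^3K)$ because $K\ges n^2$.
\end{proof}

\subsection{Formulas for the Data}

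We use the following fact \cite{bch}. The sum and the product of $q$ integers of $q$ bits, and the comparison and integer quotient of two such integers, have Boolean circuits of fan-in two and depth $O(\log q)$. We need no uniformity, so constants may be built into the circuits.

\begin{proof}[Proof of Lemma \ref{lem:leaf}]
In this proof, constants may depend on $L$ and $T$. With $\tau=\sqrt{t/T}$, the quantity to be approximated is
\[
\Phi(\tau,x)=(\sqrt T\tau)^\iota\,\varphi\bigl(rT\tau^2,\;x+\sqrt T\tau z\bigr).
\]
This is an expression of depth $L+2$ and size $s'=O(B)$, evaluated on $[0,1]^{1+d}$.

Suppose that the inputs of a layer are bounded by $2^H$, with $H\ges s'$. Then its outputs are bounded by $2^{O(s'H)}$. So are its Lipschitz constants with respect to its inputs, its coefficients, and its intermediate results. This remains true if each of these quantities is changed by at most $1$. Applying the observation $L+2$ times gives an integer $H=B^{O(1)}$, with $H\ges s'$, that has the following property. If the inputs, the coefficients, and the result of every operation are changed by at most $\delta\les1$, then all numbers stay below $2^H$ and the output changes by at most $2^H\delta$.

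Take $h=H+\lceil\log(1/\eta)\rceil$ and $\ell=2h+3$. If $\xi$ represents $(t/T,x)$, then the square root of its first coordinate is within $2^{-h-1}$ of $\tau$. It therefore suffices to compute that square root, and then every operation of $\Phi$, in fixed-point arithmetic with error at most $2^{-h-1}$.

Each of these operations has circuits of depth $O(\log h)$. For affine maps, products, and $1/(1+|y|)$, this is the fact quoted above. A maximum is found by comparing all pairs. The other three operations are handled by an argument reduction followed by a Taylor polynomial of degree $O(h)$, whose coefficients are stored to $h^{O(1)}$ bits:
\begin{itemize}
\item For $\cos y$, multiply by a stored approximation of $1/(2\pi)$ and keep the fractional part.
\item For $e^{-|y|}$, return $0$ if $|y|>h+1$, and otherwise expand at $0$.
\item For the square root of a nonzero number, scale by a power of $4$ into $[\frac14,1]$ and expand at $1$.
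\end{itemize}

Since the number of layers is bounded, each output bit has a circuit of NAND gates of depth $\Delta=O(\log B)$. Unfold it into a tree, and replace each NAND of $a$ and $b$ by $1+(-1)\times a\times b$. This gives a formula of size at most $3\cdot2^\Delta=B^{O(1)}$ that agrees with the bit on Boolean inputs. In two's complement notation, the output is a linear combination of its $O(h)$ bits with coefficients $\pm2^i$, where $|i|=O(h)$. That combination is the required formula.

The formula depends only on the shape of $\Phi$ and on its rounded coefficients, so the choice is measurable.
\end{proof}

\subsection{The Polynomial Feynman--Kac Formula}

For a bounded, nonnegative, nondecreasing function $h$ on $(0,1]$, put
\[
Jh(r)=\sqrt r\,\E h(r\Theta).
\]
Then $Jh$ is a function of the same kind. We begin with a Gronwall inequality for $J$.

\begin{lemma}\label{lem:gron}
For every $K\ges1$ there is $C_K$ with the following property. If $h_0,\dots,h_j$ are such functions, $\alpha\ges0$, and $h_{i+1}\les\alpha+KJh_i$ for all $i<j$, then
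\[
h_j\les C_K\bigl(\alpha+2^{-j}\sup h_0\bigr).
\]
\end{lemma}

\begin{proof}
The operator $J$ sends $r^{q/2}$ to $r^{(q+1)/2}\,\E\Theta^{q/2}$. Hence $J^i1\les\prod_{q<i}\E\Theta^{q/2}$. The factors tend to $0$, so $K^iJ^i1\les C2^{-i}$ with $C$ depending only on $K$. Iterating the hypothesis gives
\[
h_j\les\alpha\sum_{i<j}K^iJ^i1+(\sup h_0)\,K^jJ^j1,
\]
and the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stab}]
Let $h(r)$ be the supremum of $|W|$ over $(0,r]\times\R^d$. Since $\E|v\cdot Z|\les|v|$ for every $v\in\R^d$, the equation $W=\cT W$ gives
\[
h\les A^2+\sup|f_*|+\pi A\,Jh.
\]
Apply Lemma \ref{lem:gron} to the constant sequence $h_i=h$ and let $j\to\infty$. This gives $|W|\les C$.

Let $e_j(r)$ be the supremum of $|W-\hat W_j|/\wt z$ over $(0,r]\times\R^d$. Both $\wt{z^\circ}$ and $\wt{z'}$ are at most $\wt z\wt Z$, and $\E\wt Z^2\les4$. By \eqref{eq:ops} and the Cauchy--Schwarz inequality,
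\begin{align}
|\cU W-\hat\cU\hat W_j|&\les2\wt z\,(\eta+\pi Je_j),\label{eq:udiff}\\
|\cG W-\hat\cG\hat W_j|&\les\eta\wt z\,(A+\pi\sup|W|)+2A\wt z\,(\eta+\pi Je_j).\nonumber
\end{align}
As $f_*$ is Lipschitz, it follows that $e_{j+1}\les C\eta+CJe_j$. Also $e_0\les C$, so Lemma \ref{lem:gron} gives $e_j\les C(\eta+2^{-j})$. Inserting this in \eqref{eq:udiff} at $(1,0)$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:poly}]
We omit $\xi$ from the notation. Put
\[
\alpha=4A^4+2e\|\psi\|_1^2,\qquad K=4\pi^2A^2,\qquad m_*=C_K\alpha,\qquad\varrho=3A^2+2\pi^2m_*.
\]
Let $m_j(r)$ be the supremum of $\E|\sW_j|^2$ over $(0,r]\times\R^d$. We prove by induction on $j$ that $\E\sW_j=\hat W_j$, and that $m_{i+1}\les\alpha+KJm_i$ for all $i<j$. This is clear for $j=0$.

Assume it for $j$. Lemma \ref{lem:gron} gives $m_j\les m_*$. Conditioning on $Z,\Theta,\chi$ and using independence, we obtain
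\begin{align*}
\E\sU_j&=\hat\cU\hat W_j,&\E|\sU_j|^2&\les2A^2+2\pi^2m_*,\\
\E\sG_j&=\hat\cG\hat W_j,&\E|\sG_j|^2&\les A^2\bigl(2A^2+2\pi^2Jm_j\bigr).
\end{align*}
Thus the complex random vector $X=(\sU_j,\sV)$ has the real mean $(\hat\cU\hat W_j,\hat V)$, and $\E|X|^2\les\varrho$.

Condition on $\lambda$. Because $\E X$ is real,
\[
\E\Bigl|1+\frac{\ii\lambda\cdot X}{K_\lambda}\Bigr|^2=1+\frac{\E|\lambda\cdot X|^2}{K_\lambda^2}\les1+\frac1{K_\lambda}.
\]
The Poisson generating function is $\E\zeta^{N_\lambda}=e^{K_\lambda(\zeta-1)}$. Hence the product in $\sF_j$ has second moment at most $e$ and mean $e^{\ii\lambda\cdot\E X}$. Averaging over $\lambda$ gives
\[
\E\sF_j=f_*(\hat\cU\hat W_j,\hat V),\qquad\E|\sF_j|^2\les e\|\psi\|_1^2 .
\]
It follows that $\E\sW_{j+1}=\hat W_{j+1}$ and
\[
\E|\sW_{j+1}|^2\les2\E|\sG_j|^2+2\E|\sF_j|^2\les\alpha+KJm_j .
\]
This closes the induction and proves Items (i) and (ii).

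For Item (iii), note that the constant $Z_i$ has size at most $1+|Z_i|$, and that $\sum_i|Z_i|\les d\wt Z$. The constants $\ii\lambda_l/K_\lambda$ have size $1$. Therefore
\begin{align*}
\size(\sU_j)&\les C\mu+\chi\size(\sW_j(r',z')),\\
\size(\sG_j)&\les Cd\mu\wt Z+\chi\size(\sW_j(r',z')),\\
\size(\sF_j)&\les C+\sum_{i=1}^{N_\lambda}\bigl(C\mu+\size(\sU_j^{(i)})\bigr).
\end{align*}
By Jensen's inequality, $\E\wt Z^{12}$ is bounded independently of $d$. Since $\psi$ is a Schwartz function, $\E N_\lambda^{12}<\infty$. The summands in the last line are identically distributed and independent of $N_\lambda$. So the twelfth moment of their sum is at most $\E N_\lambda^{12}$ times that of one summand.

Let $h_j(r)$ be the supremum of $\E[\size(\sW_j)^{12}]$ over $(0,r]\times\R^d$. Since $\chi^{12}=\chi$, the three bounds give
\[
h_{j+1}\les C(d\mu)^{12}+CJh_j,\qquad h_0=1.
\]
Lemma \ref{lem:gron} yields $h_j\les C(d\mu)^{12}$. With the bound on $\size(\sU_j)$, this proves Item (iii).
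\end{proof}

\subsection{The $\sol^\ve$ Network}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $A=1+(M+1)(T+1)$. Choose $f_*\in C_c^\infty(\R^{k+2})$ such that $f_*(y,v,a)=af(y,v)$ whenever $|y|,|v|\les M$ and $a\in[0,T]$.

\medskip\noindent\textbf{Step 1: Rescaling.}
Fix $(t,x)\in[0,T]\times[0,1]^d$. Define data in the sense of Section \ref{sec:poly} by
\[
\tilde g(z)=g(x+\sqrt t\,z),\qquad\tilde b(r,z)=\sqrt t\,b(rt,x+\sqrt t\,z),\qquad\tilde V(r,z)=\bigl(V(rt,x+\sqrt t\,z),\,t\bigr),
\]
and let $\cU,\cG,\cT$ be their operators. Put
\[
v(r,z)=u(rt,x+\sqrt t\,z),\qquad W=\sqrt r\,\bigl(\tilde b\cdot\nabla_zv+f_*(v,\tilde V)\bigr).
\]
The function $W$ is bounded, and it vanishes if $t=0$. Equation \eqref{eq:mild} becomes
\[
v(r,\cdot)=P_r\tilde g+\int_0^r\rho^{-1/2}P_{r-\rho}W(\rho,\cdot)\,d\rho .
\]
The variable $r\Theta$ has density $\pi^{-1}(\rho(r-\rho))^{-1/2}$ on $(0,r)$, and $\E\chi=\sqrt r$. So the last display says that $v=\cU W$.

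For bounded Borel $\phi$, we have $\nabla P_\rho\phi(z)=\rho^{-1/2}\E[Z\phi(z+\sqrt\rho\,Z)]$. We may differentiate under the integral, because $(\rho(r-\rho))^{-1/2}$ is integrable. This gives $\sqrt r\,\tilde b\cdot\nabla_zv=\cG W$. Therefore
\begin{align}\label{eq:fixed}
W=\cT W,\qquad u(t,x)=\cU W(1,0).
\end{align}

\medskip\noindent\textbf{Step 2: The leaves.}
Let $\eta\in(0,\frac12]$. Apply Lemma \ref{lem:leaf} with $\eta/s$ in place of $\eta$. It provides $\ell$ and a size bound $\mu$, both at most $(s\log(s/\eta))^C$. Put $n=(d+1)\ell$.

For $|z|\les s/\eta$, define $\sg(z)$, $\sdr(r,z)$, and $\sV(r,z)$ as follows. Draw a random expression whose mean is $g$, $b$, or $V$, respectively, and apply Lemma \ref{lem:leaf} to each coordinate. Use $r=0$ for $g$. Use $\iota=1$ for $b$ and $\iota=0$ otherwise. For the last coordinate of $\sV$, use the expression $(t,x)\mapsto t$ with $r=1$. For $|z|>s/\eta$, let all these formulas be zero.

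These random formulas do not depend on $(t,x)$. Every $\xi\in\{0,1\}^n$ represents some point, so their values at every $\xi$ are real and bounded in norm by $A$.

Now let $\xi$ represent $(t/T,x)$, and let $\hat g,\hat b,\hat V$ be the means of the formulas at $\xi$. For $|z|\les s/\eta$, these differ from $\tilde g,\tilde b,\tilde V$ by at most $\eta$. For $|z|>s/\eta$, they differ by at most $A$, and there $\wt z\ges1/\eta$. In both cases the difference is at most $A\eta\wt z$.

\medskip\noindent\textbf{Step 3: Assembly.}
Let $Y=\sU_j(1,0)$. By \eqref{eq:fixed}, Lemma \ref{lem:stab}, and Item (i) of Lemma \ref{lem:poly},
\[
|\E Y(\xi)-u(t,x)|\les C_0(\eta+2^{-j})\qquad\text{whenever $\xi$ represents }(t/T,x).
\]
Here $C_0\ges1$ depends only on $A$ and $f_*$. Take $\eta=\ve/(4C_0)$ and $j=\lceil\log(1/\eta)\rceil$, so that the right side is at most $\ve/2$.

By Items (ii) and (iii) of Lemma \ref{lem:poly}, Theorem \ref{thm:avg} applies to $Y$ with $\sigma\les C$ and
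\[
m=\max\{n,\lceil Cd\mu\rceil\}\les(s\log(1/\ve))^C.
\]
Used with accuracy $\ve/2$, it gives a map $\avg$ of cost at most $(s\log(1/\ve))^C\ve^{-1}$. This map satisfies $|\avg(\xi)-u(t,x)|\les\ve$ whenever $\xi$ represents $(t/T,x)$.

By Lemma \ref{lem:dig}, the map $(t,x)\mapsto\dig(\avg)(t/T,x)$ is within $\ve$ of $u$ on $[0,T]\times[0,1]^d$. Its cost satisfies a bound of the same form. Item (i) of Lemma \ref{lem:cost} turns it into the network $\sol^\ve$. Constant factors can be absorbed into the exponent $C$, since $s\log(1/\ve)\ges2$. This proves Items (i)--(iii).
\end{proof}

\subsection{Optimality of the Exponent}

We use the bounds of \cite{bhlm}. For a fixed ReLU architecture with $P$ parameters, $U$ units, and depth $D$, the signs of the computed functions form a class of VC dimension $O(\min\{PU,\,PD\log P\})$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\theta=e^{-\pi^2T/2}$ and $\ve<\theta/2$. Let $n$ be the largest integer with $2^n<\theta^2/\ve^2$, and put $N=2^n$ and $d=n^2$. Then $N\ges\theta^2/(2\ve^2)$ and $d\les4\log^2(1/\ve)$.

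Split the coordinates into $n$ blocks of length $n$. For $y\in\{0,1\}^n$, let $x^y\in[0,1]^d$ equal $y_i$ throughout block $i$. For $\alpha\in\{0,1\}^n$, let $\omega_\alpha=(\pi/n)x^\alpha$. Then
\[
|\omega_\alpha|\les\pi,\qquad\cos(\omega_\alpha\cdot x^y)=(-1)^{\alpha\cdot y}.
\]

Let $h:\{0,1\}^n\to\{\pm\theta/\sqrt N\}$ be arbitrary, and expand it as $h(y)=\sum_\alpha c_\alpha(-1)^{\alpha\cdot y}$. By Parseval's identity and the Cauchy--Schwarz inequality, $\sum_\alpha|c_\alpha|\les\theta$. Hence
\[
g(x)=\sum_\alpha c_\alpha e^{T|\omega_\alpha|^2/2}\cos(\omega_\alpha\cdot x)
\]
is a convex combination of the functions $\pm\cos(\omega_\alpha\cdot x)$, and so belongs to $\cA_d(1,d+1,1)$. It satisfies $P_Tg(x^y)=h(y)$. Since $|h|>\ve$, the networks in $\mathcal N$ realize all $2^N$ sign patterns on the $N$ points $(T,x^y)$.

The widths $l_1,l_2,\dots$ of a member of $\mathcal N$ sum to at most $P$, so at most $2^P$ architectures occur. Each has VC dimension at most an integer $\Delta\ges P$ with $\Delta=O(\min\{P^2,PD\log P\})$. If $N\ges\Delta$, the Sauer--Shelah lemma gives
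\[
2^N\les2^P(eN/\Delta)^\Delta\les(2eN/\Delta)^\Delta,
\]
which forces $N\les5\Delta$. Thus $N\les5\Delta$ in every case, and this proves Items (i) and (ii).

Under the hypothesis of Item (iii), the set $\mathcal N$ has at most $2^P2^{\beta P}$ members, so $N\les2\beta P$. This proves Item (iii).
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ajkkp} J. Ackermann, A. Jentzen, T. Kruse, B. Kuckuck, and J. L. Padgett. Deep neural networks with ReLU, leaky ReLU, and softplus activation provably overcome the curse of dimensionality for Kolmogorov partial differential equations with Lipschitz nonlinearities in the $L^p$-sense. arXiv:2309.13722, 2023.

\bibitem{ajkp} J. Ackermann, A. Jentzen, B. Kuckuck, and J. L. Padgett. Deep neural networks with ReLU, leaky ReLU, and softplus activation provably overcome the curse of dimensionality for space-time solutions of semilinear partial differential equations. arXiv:2406.10876, 2024.

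\bibitem{ahr} J. An, C. Henderson, and L. Ryzhik. Voting models and semilinear parabolic equations. arXiv:2209.03435, 2022.

\bibitem{bhlm} P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{J. Mach. Learn. Res.} 20, 2019.

\bibitem{bmm} P. L. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Comput.} 10, 1998.

\bibitem{bch} P. W. Beame, S. A. Cook, and H. J. Hoover. Log depth circuits for division and related problems. \emph{SIAM J. Comput.} 15, 1986.

\bibitem{bprf} A. Beskos, O. Papaspiliopoulos, G. O. Roberts, and P. Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. \emph{J. R. Stat. Soc. B} 68, 2006.

\bibitem{egjs} D. Elbr\"achter, P. Grohs, A. Jentzen, and C. Schwab. DNN expression rate analysis of high-dimensional PDEs: application to option pricing. \emph{Constr. Approx.} 55, 2022.

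\bibitem{efp} A. Etheridge, N. Freeman, and S. Penington. Branching Brownian motion, mean curvature flow and the motion of hybrid zones. \emph{Electron. J. Probab.} 22, 2017.

\bibitem{gonon} L. Gonon, P. Grohs, A. Jentzen, D. Kofler, and D. \v{S}i\v{s}ka. Uniform error estimates for artificial neural network approximations for heat equations. arXiv:1911.09647, 2019.

\bibitem{ghjw} P. Grohs, F. Hornung, A. Jentzen, and P. von Wurstemberger. A proof that artificial neural networks overcome the curse of dimensionality in the numerical approximation of Black--Scholes partial differential equations. \emph{Mem. Amer. Math. Soc.} 284, 2023.

\bibitem{hottw} P. Henry-Labord\`ere, N. Oudjane, X. Tan, N. Touzi, and X. Warin. Branching diffusion representation of semilinear PDEs and Monte Carlo approximation. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 55, 2019.

\bibitem{hjkn} M. Hutzenthaler, A. Jentzen, T. Kruse, and T. A. Nguyen. A proof that rectified deep neural networks overcome the curse of dimensionality in the numerical approximation of semilinear heat equations. \emph{SN Partial Differ. Equ. Appl.} 1, 2020.

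\bibitem{jsw} A. Jentzen, D. Salimova, and T. Welti. A proof that deep artificial neural networks overcome the curse of dimensionality in the numerical approximation of Kolmogorov partial differential equations with constant diffusion and nonlinear drift coefficients. \emph{Commun. Math. Sci.} 19, 2021.

\bibitem{lsyz} J. Lu, Z. Shen, H. Yang, and S. Zhang. Deep network approximation for smooth functions. \emph{SIAM J. Math. Anal.} 53, 2021.

\bibitem{mckean} H. P. McKean. Application of Brownian motion to the equation of Kolmogorov--Petrovskii--Piskunov. \emph{Comm. Pure Appl. Math.} 28, 1975.

\bibitem{montanaro} A. Montanaro. Quantum speedup of Monte Carlo methods. \emph{Proc. R. Soc. A} 471, 2015.

\bibitem{ms} I. Mukhammadiev and D. Salimova. Residual neural networks overcome the curse of dimensionality for semilinear heat equations. arXiv:2609.03626, 2026.

\bibitem{rpn} S. Rafi, J. L. Padgett, and U. Nakarmi. Towards an algebraic framework for approximating functions using neural network polynomials. arXiv preprint, February 2024.

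\bibitem{sv} N. P. Smart and F. Vercauteren. Fully homomorphic SIMD operations. \emph{Des. Codes Cryptogr.} 71, 2014.

\bibitem{telgarsky} M. Telgarsky. Benefits of depth in neural networks. \emph{Proc. COLT}, 2016.

\bibitem{valiant} L. G. Valiant. Completeness classes in algebra. \emph{Proc. STOC}, 1979.

\bibitem{vys} G. Vardi, G. Yehudai, and O. Shamir. On the optimal memorization power of ReLU neural networks. \emph{Proc. ICLR}, 2022.

\bibitem{wagner} W. Wagner. Unbiased Monte Carlo evaluation of certain functional integrals. \emph{J. Comput. Phys.} 71, 1987.

\bibitem{yarotsky17} D. Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks} 94, 2017.

\bibitem{yarotsky18} D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. \emph{Proc. COLT}, 2018.

\end{thebibliography}

\end{document}
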